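# Causal Reinforcement Learning from Short Takeovers of a Privileged Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner in a POMDP can watch a privileged agent who sees the hidden state, or it can act by itself. The first kind of data is confounded, and the second can require exponentially many episodes. We study what happens when the two regimes are mixed inside an episode: the privileged agent stays in charge, and the learner overrides some of its actions during one short window. For every POMDP with at most $S$ hidden states and almost every privileged policy, windows of $2\lceil\log_2 S\rceil+1$ steps identify the entire causal model, whatever the horizon. No observability, rank, proxy or mixing condition is placed on the environment, and the number of overrides is optimal to within four. The result is also stable. For a randomly perturbed memoryless agent, quasi-polynomially many episodes suffice to evaluate, and compete with, every policy whose hidden states the agent covers. Finally, we give four-state POMDPs in which takeovers of five steps need polynomially many episodes, while pooling observational and fully interventional episodes needs exponentially many, even with infinite observational data.

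## 1 Introduction

Few skills are learned by first watching an expert and then working alone. A student driver takes the wheel for a moment and gives it back. A clinical trial randomizes a few decisions and leaves the rest of the care to the physician. Such experiments are acceptable because someone better informed remains in charge. Yet the goal is to predict what would happen if the learner took *every* decision.

Gasse, Grasset, Gaudron and Oudeyer [1] asked how observation and experimentation should be combined in a Partially-Observable Markov Decision Process (POMDP), when the observed agent uses hidden information. In their setting, each episode is either entirely observational or entirely interventional. They show that infinite observational data confines the causal model within explicit bounds. Two questions remain. How much experimentation is needed to determine the model? And can a privileged agent make a hard POMDP learnable?

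We answer both by letting their regime indicator change within an episode. Our contributions are the following.

1. Overrides confined to one window of $2\lceil\log_2 S\rceil+1$ steps identify the causal model of every $S$-state POMDP, for almost every privileged policy (Theorem 1). Fewer than $2\lceil\log_2 S\rceil-3$ overrides do not, wherever they are placed (Theorem 2).
2. We give an estimator, based on linear programs, whose sample complexity is quasi-polynomial and involves no condition number of the environment (Theorem 3).
3. Mixing the regimes within episodes can be exponentially more efficient than any way of pooling them across episodes (Theorem 4).

The idea is that a privileged action measures the hidden state, and that forcing the same action switches this measurement off without changing the transition. A window of $\ell$ steps thus offers $2^\ell$ ways to probe the same dynamics. We show that about $S$ such probes capture everything that matters for interventions, however degenerate the dynamics are.

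## 2 Background

### 2.1 Notation

Throughout, $S\ge2$ is a known upper bound on the number of hidden states, and
$$\ell=\lceil\log_2 S\rceil .$$
The action and observation sets $\mathcal A,\mathcal O$ are finite, with at least two elements each. We write $e_s$ for a coordinate vector, $\mathbf 1$ for the all-ones column, and $z_+=\max(z,0)$. Intervals of times are truncated to the episode.

### 2.2 POMDPs and causal models

A POMDP of horizon $H$ is given by $p_{\rm init}(s_0)$, $p_{\rm trans}(s_{t+1}|s_t,a_t)$ and $p_{\rm obs}(o_t|s_t)$. These kernels may depend on $t$. A history is $h_t=(o_0,a_0,\dots,o_t)$. A trajectory is $\tau=h_H$, and has a known return $R(\tau)\in[0,1]$.

The *causal model* is
$$p(h_t)=p(o_{0\to t}\mid do(a_{0\to t-1})).$$
The transition model used for planning is the ratio $p(h_{t+1})/p(h_t)$. For a *standard* policy $\pi(a_t|h_t)$, put $\pi(h_T)=\prod_{t<T}\pi(a_t|h_t)$. Its value is $V(\pi)=\sum_\tau\pi(\tau)p(\tau)R(\tau)$.

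### 2.3 Privileged agents

A *privileged* policy is a table $\pi_{\rm prv}(a_t|h_t,s_t)$, unknown to the learner. It is *memoryless* if it has the form $\pi_{{\rm prv},t}(a_t|s_t)$. "Almost every" refers to Lebesgue measure on such tables. Theorems 1 and 2 hold both for the full class and for the memoryless class.

For finite samples we use a quantitative form of "almost every". A random memoryless policy is *$\rho$-smooth* if the vectors $\pi_{{\rm prv},t}(\cdot|s)$ are independent across $(t,s)$, and each entry has a density bounded by $\rho$. This describes an arbitrary memoryless policy with small independent perturbations. The environment is never perturbed.

## 3 Takeovers as a causal inference problem

> **Guiding example.** A convoy must cross $H$ rivers, each with two bridges. At each river one bridge is almost always sound, while the other damages the cargo a quarter of the time. The learner does not know which is which, and damage is discovered only on arrival. A local guide sees the current condition of the bridges, uses both equally often, and rarely causes damage. Which route should the learner take without the guide?

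### 3.1 Mixed regimes

For $U\subseteq\{0,\dots,H-1\}$, let $p_U(\tau)$ be the probability of $\tau$ when the actions at times in $U$ are forced to those of $\tau$, and the privileged agent chooses the others. The agent responds to the executed history, without regard to who chose each action. Its intended actions at overridden steps are not recorded.

Thus $p_\emptyset$ is the observational regime of [1], and $p_{\{0,\dots,H-1\}}=p$ is the interventional one. Any experiment with at most $k$ overrides per episode, adaptive or not, has a law determined by $(p_U)_{|U|\le k}$.

Fix $\tau$, and define a row vector and two families of matrices by
$$v_0(s)=p_{\rm init}(s)p_{\rm obs}(o_0|s),\qquad M_t(s,s')=p_{\rm trans}(s'|s,a_t)p_{\rm obs}(o_{t+1}|s'),\qquad G_t={\rm diag}_s\,\pi_{\rm prv}(a_t|h_t,s).$$
Let $M_t^U=M_t$ if $t\in U$, and $M_t^U=G_tM_t$ otherwise. Then
$$p_U(\tau)=v_0M_0^U\cdots M_{H-1}^U\mathbf 1.$$
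We also write $v_t=v_0M_0\cdots M_{t-1}$ and $c_t=M_t\cdots M_{H-1}\mathbf 1$, so that $p(\tau)=v_tc_t$ for every $t$.

### 3.2 Exceptional agents

No result can hold for all privileged policies. In particular, Theorem 1 cannot be derived by do-calculus.

**Proposition 1.** *There are two four-state POMDPs and a strictly positive privileged policy for which all $p_U$ with $|U|<H$ coincide, although the values of one standard policy differ by at least $1/2$.*

*Proof.* The state is a pair of bits $(b,c)$, where $c$ is redrawn at each step and equals $1$ with probability $\phi=1/(4H)$. Action $1$ replaces $b$ by $b\oplus c$, and action $0$ redraws $b$ uniformly. Only the final $b$ is observed, and it is the return. The two POMDPs start from $b=0$ and $b=1$.

The agent plays $1$ with probability $\phi$ if $c=0$, and $1-\phi$ if $c=1$. Given that it plays $1$, the bit $c$ is fair. So any step left to the agent erases $b$, and its actions reveal nothing about $b$. Always playing $1$ gives values that differ by $(1-2\phi)^H\ge1/2$. ∎

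This example relies on an exact cancellation. As with faithfulness in causal discovery, we will exclude a null set of policies.

## 4 Learning the causal model from short takeovers

### 4.1 Problem statement

A family $\mathcal U$ of regimes *identifies the causal model* if one measurable map sends $(p_U)_{U\in\mathcal U}$ to $p$, for every POMDP with at most $S$ states and almost every privileged policy in that POMDP. A *takeover of length $k$* is a regime $U$ contained in $k$ consecutive times. How short can the takeovers be?

### 4.2 The procedure

**Learning.** Fix $\tau$. Define a past matrix and a future matrix as follows.

- $P_t$ has rows $v_0M_0^U\cdots M_{t-1}^U$, for $U\subseteq[t-\ell,t)$.
- $F_t$ has columns $M_t^U\cdots M_{H-1}^U\mathbf 1$, for $U\subseteq[t,t+\ell)$.

In particular $P_0=v_0$ and $F_H=\mathbf 1$. These matrices are hidden. However, every entry of
$$X_t=P_tM_tF_{t+1},\qquad Y_t=P_tF_t$$
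equals $p_U(\tau)$ for some $U\subseteq[t-\ell,t+\ell]$, and so is observable.

**Inference.** Find row vectors $w_0=1,w_1,\dots,w_H$ such that
$$w_tX_t=w_{t+1}Y_{t+1}\qquad(0\le t<H),\tag{1}$$
and return $w_HY_H$. This linear system has fewer than $2SH$ unknowns.

### 4.3 Theoretical guarantees

First, we show that the procedure is correct. The key fact concerns arbitrary matrices.

**Lemma 1.** *Let $N_1,\dots,N_\ell$ be real $S\times S$ matrices, let $r\in\mathbb R^S$, and let $D_j={\rm diag}(g_{j,1},\dots,g_{j,S})$ for $1\le j\le\ell+1$. Let $F$ have columns*
$$D_1^{u_1}N_1\cdots D_\ell^{u_\ell}N_\ell D_{\ell+1}r,\qquad u\in\{0,1\}^\ell .$$
*For almost every $g$, the column space of $F$ contains $N_1\cdots N_\ell e_s$ whenever $r_s\ne0$.*

*Proof.* Let $E_j$ consist of the columns with $u_1=\dots=u_j=0$. Thus $E_0=F$, and $E_\ell$ is a single column. Put $x_{j,s}=N_1\cdots N_{j-1}e_s$, which does not depend on $g$.

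For $j\le\ell$, let $\beta_{j,s}$ be row $s$ of the matrix with columns $N_jD_{j+1}^{u_{j+1}}\cdots N_\ell D_{\ell+1}r$. Put $y_{j,s}=(0,\beta_{j,s})$, where the two blocks correspond to $u_j=0,1$. Then
$$[\,0,\;E_j\,]=\sum_sx_{j,s}y_{j,s},\qquad[\,E_j,\;0\,]=E_{j-1}-\sum_sg_{j,s}x_{j,s}y_{j,s}.\tag{2}$$
Put also $y_{\ell+1,s}=r_s$. For every $j\le\ell+1$, the matrix $E_{j-1}$ is affine in $g_{j,s}$, with slope $x_{j,s}y_{j,s}$.

Call $(j,s)$ *missing* if $x_{j,s}$ is outside the column space of $F$. Let $\mathcal W$ be the space of row vectors that annihilate all the non-missing $x_{j,s}$, and let $\mathcal V_j=\mathcal WE_j$. The space $\mathcal W$ belongs to a finite family that does not depend on $g$. Outside a proper algebraic set of $g$, each member $\mathcal W'$ of that family has $\dim\mathcal W'E_j$ equal to its maximum over all real $g$, for every $j$. Fix such a $g$.

Suppose $(j,s)$ is missing. Some row vector $z$ has $zF=0$ and $zx_{j,s}\ne0$. It lies in $\mathcal W$, and $zE_{j-1}=0$. Increasing $g_{j,s}$ by one, with $\mathcal W$ fixed, changes $\mathcal V_{j-1}$ into $\mathcal W(E_{j-1}+x_{j,s}y_{j,s})$. Using $z$, we see that this space contains $y_{j,s}$, and hence contains $\mathcal V_{j-1}$. Its dimension cannot be larger, so $y_{j,s}\in\mathcal V_{j-1}$.

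Now multiply (2) by any element of $\mathcal W$. Only missing terms survive in the sums, so
$$\mathcal V_{j-1}\supseteq\mathcal V_j\oplus\mathcal V_j\qquad(1\le j\le\ell).$$
If $(\ell+1,s)$ were missing with $r_s\ne0$, we would have $\dim\mathcal V_\ell=1$, and therefore $\dim\mathcal V_0\ge2^\ell\ge S$. Then $F$ would have rank $S$ and nothing would be missing, a contradiction. ∎

**Theorem 1.** *For every POMDP with at most $S$ states and almost every privileged policy, the following holds for all $\tau$. System (1) has a solution, and every solution satisfies $w_HY_H=p(\tau)$. Hence takeovers of length $2\lceil\log_2S\rceil+1$ identify the causal model.*

*Proof.* There are finitely many trajectories, so fix one. The diagonal entries of $G_0,\dots,G_{H-1}$ are distinct free coordinates of the policy, and are positive almost everywhere. We claim that $c_t$ lies in the column space of $F_t$, and $v_t$ in the row space of $P_t$.

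If $t+\ell\ge H$, then $c_t$ is a column of $F_t$. Otherwise, fix the policy after time $t+\ell$ and apply Lemma 1 with
$$N_j=M_{t+j-1},\qquad D_j=G_{t+j-1},\qquad r=M_{t+\ell}M^\emptyset_{t+\ell+1}\cdots M^\emptyset_{H-1}\mathbf 1 .$$
By positivity, $r$ and $c_{t+\ell}$ have the same support. So $c_t=N_1\cdots N_\ell c_{t+\ell}$ is in the column space.

If $t\le\ell$, then $v_t$ is a row of $P_t$. Otherwise, fix the policy before time $t-\ell-1$ and apply the lemma with
$$N_j=M_{t-1-j}^\top,\qquad D_j=G_{t-j},\qquad r^\top=v_0M_0^\emptyset\cdots M^\emptyset_{t-\ell-2}.$$
Here $P_t^\top=M_{t-1}^\top F$, and $r^\top$ has the same support as $v_{t-\ell-1}$. This proves the claim.

Choosing $w_t$ with $w_tP_t=v_t$ solves (1). Conversely, for any solution, $w_tP_tM_t-w_{t+1}P_{t+1}$ annihilates $F_{t+1}$, and therefore annihilates $c_{t+1}$. So $w_tP_tc_t$ does not depend on $t$. It equals $p(\tau)$ at $t=0$ and $w_HY_H$ at $t=H$. ∎

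Second, we show that the number of overrides is optimal to within four.

**Theorem 2.** *Let $S\ge3$ and $H\ge2\ell-3$. The family of all regimes with $|U|<2\ell-3$ does not identify the causal model, even with two actions and two observations.*

*Proof.* See Appendix A.1. ∎

Third, we turn to finite samples. The matrices $Y_t$ can have arbitrarily small nonzero singular values. Nevertheless, the coefficients in Lemma 1 admit a bound that does not depend on the matrices $N_j$.

**Lemma 2.** *In Lemma 1, let the $g_{j,s}\in[0,1]$ be independent, with densities at most $\rho$. There is a universal constant $c$ such that, for $\delta\in(0,1)$, with probability at least $1-\delta$, every $s$ has a vector $w$ with*
$$Fw=r_sN_1\cdots N_\ell e_s,\qquad\|w\|_2\le(2S\rho/\delta)^{c(\ell+1)}.$$

*Proof.* See Appendix A.2. ∎

We use a non-adaptive design. In each episode, draw $t\in\{0,\dots,H-1\}$ uniformly. At each step of $[t-\ell,t+\ell]$, with probability $1/2$, override the agent with a uniformly random action.

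Let $\mu_t$ be the law of $s_t$ when the privileged agent acts alone. The *hidden-state coverage* of a standard policy is
$$C_\pi=\max_{t,s}\frac{\Pr_\pi(s_t=s)}{\mu_t(s)},\qquad\text{with }0/0=0 .$$
This compares one-time marginals only. It asks for no coverage of histories or beliefs.

**Theorem 3.** *There is a universal constant $c$ with the following property. Take any POMDP with at most $S$ states, a $\rho$-smooth privileged policy, and $\varepsilon,\delta\in(0,1)$. Put $D=\rho H(|\mathcal A||\mathcal O|)^{\ell+1}/\delta$. From*
$$n\ge D^{c(\ell+1)}\varepsilon^{-6}$$
*episodes of the design above, one can construct $\hat q\ge0$ such that, with probability at least $1-\delta$ over the privileged policy and the data, every standard policy satisfies*
$$\sum_\tau\pi(\tau)\big(\hat q(\tau)-p(\tau)\big)_+\le\varepsilon,\qquad\sum_\tau\pi(\tau)\big(p(\tau)-\hat q(\tau)\big)_+\le\varepsilon C_\pi .$$
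*Each value $\hat q(\tau)$ is obtained from $H$ linear programs with $O(SH)$ variables and constraints.*

*Proof.* See Appendix A.3. ∎

For fixed alphabets, $n=(SH\rho/\delta)^{O(\log S)}\varepsilon^{-6}$ suffices. For fixed $S$, the bound is polynomial in all other parameters. The first inequality needs no coverage, which makes planning with $\hat q$ safe.

**Corollary 1.** *On the event of Theorem 3, a policy $\hat\pi$ that maximizes $\hat V(\pi)=\sum_\tau\pi(\tau)\hat q(\tau)R(\tau)$ satisfies $V(\hat\pi)\ge V(\pi)-\varepsilon(1+C_\pi)$ for every standard policy $\pi$.*

*Proof.* $V(\hat\pi)\ge\hat V(\hat\pi)-\varepsilon\ge\hat V(\pi)-\varepsilon\ge V(\pi)-\varepsilon C_\pi-\varepsilon$. ∎

> **Guiding example.** The convoy has four hidden states: the cargo is damaged, or it is intact and one, the other, or both bridges are sound. So $\ell=2$. However many rivers there are, each trip needs overrides at no more than five consecutive ones.

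## 5 Comparison with pooled data

We now make the guiding example precise, and compare takeovers with the protocol of [1].

**Theorem 4.** *For every $H$ there is a random POMDP with four states, two actions and two observations, and a privileged policy that is $3H$-smooth given the POMDP, with the following properties.*

1. *Every standard policy has $C_\pi\le2$, and the optimal value is at least $7/16$.*
2. *Any learner that is given $p_\emptyset$ exactly, and runs $m$ adaptively chosen fully interventional episodes, returns a policy of expected value at most $(m+1)(7/8)^H$.*

By Corollary 1, ${\rm poly}(H,1/\varepsilon,1/\delta)$ takeovers of length five find an $\varepsilon$-optimal policy in these same POMDPs.

*Proof.* Draw keys $k_0,\dots,k_{H-1}\in\{0,1\}$ uniformly, and put $\gamma=1/(8H)$. The cargo starts intact with probability $1/2$, and damage is permanent. At each step an intact cargo receives a fresh type, as in the table.

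| Type | Probability | Safe actions | Privileged probability of playing $k_t$ |
|---|---|---|---|
| 1 | $3/4-\gamma$ | both | $(1/4+\xi_t)/(3/4-\gamma)$ |
| 2 | $1/4$ | $k_t$ | $1-4f_t$ |
| 3 | $\gamma$ | $1-k_t$ | $f'_t/\gamma$ |

Here $\xi_t$ is uniform on $[-1/8,1/8]$, and $f_t,f'_t$ are uniform on $[0,\gamma]$. In the damaged state, the probability of playing $1$ is uniform on $[0,1]$. All these draws are independent, so the policy is $3H$-smooth. Observations are $0$, except that $o_H=1$ if the cargo is intact. The return is $o_H$.

Under the privileged policy, an intact cargo has the following one-step probabilities.

| | stays intact | is damaged |
|---|---|---|
| action $k_t$ | $1/2+\xi_t-f_t$ | $f'_t$ |
| action $1-k_t$ | $1/2-\xi_t-f'_t$ | $f_t$ |

The map $(\xi_t,f_t,f'_t)\mapsto(-\xi_t,f'_t,f_t)$ preserves the law of the draws and exchanges the two rows. Hence $p_\emptyset$ is independent of the keys.

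Under the privileged policy, the probability of being intact always lies in $[3/8,1/2]$. Under any policy it is at most $1/2$. This gives $C_\pi\le2$. Playing the keys has value $(1-\gamma)^H/2\ge7/16$.

Finally, treat a run of the returned policy as episode $m+1$. Until its first reward, the learner plays the action strings it would play if all rewards were zero. These strings are independent of the keys, so each is rewarded with probability at most $(7/8)^H$. A union bound concludes. ∎

## 6 Related work

The setting and the question come from Gasse et al. [1], who use Dawid's regime indicators [2]. Proximal methods [3, 4, 5] need no interventions, but require rank, completeness or bridge conditions on the environment. Bareinboim et al. [6] let the learner see the expert's intention, and Ross and Bagnell [7] hand control to an expert to estimate its cost-to-go. Recovering joint interventions from smaller ones has been studied under graphical conditions [8] and under additive noise [9]. Proposition 1 shows that no graphical argument applies here.

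Efficient online learning of POMDPs usually assumes revealing observations [10, 11], or feedback on the hidden state in hindsight [12, 13]. Offline guarantees without confounding use both belief coverage and revealing outcomes [14]. To our knowledge, Theorem 3 is the first subexponential guarantee under hidden-state coverage alone that allows arbitrary dynamics and emissions and records only actions and observations.

For time-homogeneous dynamics, the classical equivalence bound for automata [15] gives identification from an experiment of length $O(S)$. Logarithmic windows are known for hidden Markov models whose parameters are all generic [16], whose transitions are sparse and well conditioned [17], or whose transitions are also smoothed [18]. These are the closest results to Lemmas 1 and 2, which place no condition on the transition matrices.

Several ideas in our proofs come from elsewhere. The logarithm was suggested by rank concentration in polynomial identity testing [19, 20], where a generic shift makes the coefficients of logarithmic support span all the others. Those supports are not contiguous, and no conditioning bound is provided. The past–future factorization is that of spectral learning [21]. Convex programs that prevent errors from compounding have been used to learn low-rank sequence models from queries [22, 23]. Step 1 of Appendix A.2 is a form of Wegner's rank-one estimate [24].

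## 7 Discussions

The number of decisions that must be overridden in an episode is $2\log_2S+O(1)$, once the horizon is at least that long. It does not depend on how informative the observations are, and overestimating $S$ costs little.

The assumptions fall on the privileged agent. Its policy must vary generically across time steps, so exactly stationary policies are not covered. It must not react to the fact of being overridden. Theorem 3 also requires it to be memoryless, and recent lower bounds for history-dependent logging [25, 26] suggest that removing this condition may be difficult. Our constants are not practical, and the planning step of Corollary 1 can be computationally hard.

Two extensions seem natural. The first is to decide whether the quasi-polynomial dependence on $S$ is necessary. The second is to remove the coverage condition, by letting the learner explore alone before it shares control.

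## References

[1] M. Gasse, D. Grasset, G. Gaudron, P.-Y. Oudeyer. Causal reinforcement learning using observational and interventional data. arXiv:2106.14421, 2021.

[2] A. P. Dawid. Decision-theoretic foundations for statistical causality. *J. Causal Inference*, 2021.

[3] G. Tennenholtz, S. Mannor, U. Shalit. Off-policy evaluation in partially observable environments. *AAAI*, 2020.

[4] A. Bennett, N. Kallus. Proximal reinforcement learning. arXiv:2110.15332, 2021.

[5] M. Lu, Y. Min, Z. Wang, Z. Yang. Pessimism in the face of confounders. arXiv:2205.13589, 2022.

[6] E. Bareinboim, A. Forney, J. Pearl. Bandits with unobserved confounders: a causal approach. *NeurIPS*, 2015.

[7] S. Ross, J. A. Bagnell. Reinforcement and imitation learning via interactive no-regret learning. Preprint, 2014.

[8] S. Lee, J. Correa, E. Bareinboim. General identifiability with arbitrary surrogate experiments. *UAI*, 2019.

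[9] S. Saengkyongam, R. Silva. Learning joint nonlinear effects from single-variable interventions in the presence of hidden confounders. *UAI*, 2020.

[10] Q. Liu, P. Netrapalli, C. Szepesvári, C. Jin. Optimistic MLE. arXiv:2209.14997, 2022.

[11] N. Golowich, A. Moitra, D. Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. arXiv:2206.03446, 2022.

[12] J. N. Lee, A. Agarwal, C. Dann, T. Zhang. Learning in POMDPs is sample-efficient with hindsight observability. arXiv:2301.13857, 2023.

[13] J. Guo et al. Sample-efficient learning of POMDPs with multiple observations in hindsight. arXiv:2307.02884, 2023.

[14] Y. Zhang, N. Jiang. Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. arXiv:2503.01134, 2025.

[15] A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

[16] Q. Huang, R. Ge, S. Kakade, M. Dahleh. Minimal realization problems for hidden Markov models. *IEEE Trans. Signal Processing*, 2016.

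[17] V. Sharan, S. Kakade, P. Liang, G. Valiant. Learning overcomplete HMMs. *NeurIPS*, 2017.

[18] A. Bhaskara, A. Chen, A. Perreault, A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. *FOCS*, 2019.

[19] M. Agrawal, C. Saha, N. Saxena. Quasi-polynomial hitting-set for set-depth-Δ formulas. *STOC*, 2013.

[20] M. Forbes, R. Saptharishi, A. Shpilka. Hitting sets for multilinear read-once algebraic branching programs, in any order. *STOC*, 2014.

[21] D. Hsu, S. Kakade, T. Zhang. A spectral algorithm for learning hidden Markov models. *JCSS*, 2012.

[22] A. Liu, A. Moitra. Model stealing for any low-rank language model. *STOC*, 2025.

[23] N. Golowich, A. Liu, A. Shetty. Provably learning from modern language models via low logit rank. Preprint, 2025.

[24] F. Wegner. Bounds on the density of states in disordered systems. *Z. Phys. B*, 1981.

[25] P. Jajoo. Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135, 2026.

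[26] Y. Luo et al. Revealing after overwriting: an exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063, 2026.

## A Appendix

### A.1 Proof of Theorem 2

Take $H=2\ell-3$. A longer horizon is handled by appending steps in a dummy state.

**The environments.** Action $0$ leads to an absorbing state. As long as action $1$ is played, the state is $x\in\{1,\dots,2^{\ell-1}\}$ during the first $\ell-1$ steps. It then becomes $(x',y)\in\{1,\dots,2^{\ell-2}\}\times\{0,1\}$ and stays there. The joint law $W(x,x',y)$ is an arbitrary positive distribution. Observations are $0$, except that $o_H=y$ if the episode was not absorbed. This uses $2^{\ell-1}+1\le S$ states at each time.

**An invisible direction.** Let $\varphi_U(x)$ be the product of the privileged probabilities of action $1$ over the first-phase times outside $U$, along the history in which only action $1$ is played. Define $\psi_{U,y}(x')$ likewise for the second phase.

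For almost every policy, the $2^{\ell-1}$ functions $\varphi_U$ form a basis. Indeed, their determinant is a polynomial, and it is nonzero when the probabilities are the binary digits of $x-1$. The same holds for the functions $\psi_{U,y}$, for each $y$.

Each of these bases contains the constant function $1$, which corresponds to overriding the whole phase. Let $\alpha(x)$ and $\beta_y(x')$ be the dual basis vectors associated with it, and put
$$\Delta(x,x',y)=(2y-1)\,\alpha(x)\beta_y(x').$$
The entries of $\Delta$ sum to zero. Consider
$$f(U,y)=\sum_{x,x'}W(x,x',y)\,\varphi_U(x)\psi_{U,y}(x').$$
Replacing $W$ by $W+\lambda\Delta$ changes $f(U,y)$ by $(2y-1)\lambda$ if $U$ contains every time, and leaves it unchanged otherwise. In particular, $f(U,0)+f(U,1)$ never changes.

If all actions of $\tau$ equal $1$, then $p_U(\tau)=f(U,o_H)$. Otherwise, let $t$ be the time of the first action $0$, and put $b_j=\sum_yf(U\cup[j,H),y)$. Up to a factor that does not depend on $W$, the probability $p_U(\tau)$ equals $b_t$ if $t\in U$, and $b_t-b_{t+1}$ if not. So moving along $\Delta$ preserves every $p_U$ with $|U|<H$, and changes $p$.

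**Conclusion.** Suppose a measurable map were correct for every $W$ and almost every policy. By Fubini's theorem, there is a policy for which the bases exist and the map is correct for almost every $W$. By Fubini's theorem again, it is correct at two distinct points of a line parallel to $\Delta$. These have the same data and different causal models, a contradiction. ∎

### A.2 Proof of Lemma 2

We keep the notation of Lemma 1 and discard the pairs with $x_{j,s}=0$, which contribute nothing. At most $n_0=(\ell+1)S$ pairs remain. Set
$$K=\big(35\rho S^2n_0(n_0+1)/\delta\big)^2,\qquad K'=K\sqrt{2(n_0+2)},\qquad\Lambda=1+2SK',\qquad\theta_j=\Lambda^j .$$
Fix $\eta>0$, and define
$$\Omega=\eta^2I+FF^\top,\qquad d_{j,s}^2=x_{j,s}^\top\Omega^{-1}x_{j,s},\qquad Q=\eta^2I+\sum_{j,s}\frac{x_{j,s}x_{j,s}^\top}{d_{j,s}^2}.$$
The number $d_{j,s}$ measures how far $(j,s)$ is missing, and $Q$ plays the role of $\mathcal W$. By Cauchy–Schwarz, each term of the sum is at most $\Omega$ in the positive semidefinite order. Each is also at most $Q$. Hence
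$$Q\preceq(n_0+1)\Omega,\qquad\|Q^{-1/2}x_{j,s}\|_2\le d_{j,s}.\tag{3}$$

**Step 1: a rank-one inequality.** Let $\Phi(g)=\Phi(0)+g\,xy$, for a column $x$ and a row $y$. Put
$$a=x^\top(I+\Phi\Phi^\top)^{-1}x,\qquad b=y(I+\Phi^\top\Phi)^{-1}y^\top.$$
We claim that some $\gamma\in\mathbb R$ satisfies
$$|g-\gamma|\sqrt{ab}\le1/2\qquad\text{for all }g.\tag{4}$$
We may assume $x,y\ne0$. Let
$$J(g)=\begin{pmatrix}I&\Phi\\\Phi^\top&-I\end{pmatrix},\qquad Z=\begin{pmatrix}x&0\\0&y^\top\end{pmatrix},\qquad\sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
The matrix $J$ is invertible, and the diagonal blocks of its inverse are $(I+\Phi\Phi^\top)^{-1}$ and $-(I+\Phi^\top\Phi)^{-1}$. So, for some real $e$,
$$\Gamma(g):=Z^\top J(g)^{-1}Z=\begin{pmatrix}a&e\\e&-b\end{pmatrix},$$
which is invertible because $ab>0$.

Since $J(g)=J(0)+gZ\sigma Z^\top$, the resolvent identity gives $\Gamma(0)-\Gamma(g)=g\,\Gamma(g)\sigma\Gamma(0)$. Equivalently, $\Gamma(g)^{-1}=\Gamma(0)^{-1}+g\sigma$. The off-diagonal entry reads $e/(ab+e^2)=g-\gamma$ for a constant $\gamma$. Now (4) follows from $2|e|\sqrt{ab}\le ab+e^2$.

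**Step 2: a good event.** For a pair $(j,s)$, write $E=E_{j-1}$ and $\theta=\theta_{j-1}$, and put
$$a_{j,s}=x_{j,s}^\top(\theta^2Q+EE^\top)^{-1}x_{j,s},\qquad b_{j,s}=y_{j,s}(I+\theta^{-2}E^\top Q^{-1}E)^{-1}y_{j,s}^\top .$$
We show that, with probability at least $1-\delta$,
$$a_{j,s}b_{j,s}\le K^2\qquad\text{for all }(j,s).\tag{5}$$
Condition on all variables except $g=g_{j,s}$. Step 1 does not apply directly, because $Q$ depends on $g$. We therefore freeze $Q$ on short intervals.

As $F$ is affine in $g$, each $d_{i,s'}^2$ is a ratio of polynomials in $g$ of degree at most $2S$, with common denominator $\det\Omega$. Together they have at most $2S(n_0+1)$ complex roots. Cut $[0,1]$ into $N=\lceil\sqrt K\rceil$ equal intervals, and reject those whose midpoint is within $8S/N$ of a root. Each root causes at most $17S$ rejections.

On a remaining interval with midpoint $g_0$, every root $z$ satisfies $\big||g-z|/|g_0-z|-1\big|\le1/(16S)$. Each ratio $d^2(g)/d^2(g_0)$ is a product of at most $4S$ such factors or their inverses, so it lies in $[3/4,4/3]$. Hence $Q(g_0)/2\preceq Q(g)\preceq2Q(g_0)$.

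Replacing $Q(g)$ by $Q(g_0)$ thus changes each of $a_{j,s},b_{j,s}$ by a factor of at most $2$. After the replacement, they are the quantities of Step 1 for
$$\Phi=\theta^{-1}Q(g_0)^{-1/2}E,\qquad x=\theta^{-1}Q(g_0)^{-1/2}x_{j,s},\qquad y=y_{j,s}.$$
So $|g-\gamma|\sqrt{a_{j,s}b_{j,s}}\le1$ on the interval, for some $\gamma$ depending on the interval. The set of $g$ where (5) fails for this pair therefore has length at most
$$\frac{34S^2(n_0+1)}N+\frac{2N}K\le\frac{35S^2(n_0+1)}{\sqrt K}=\frac\delta{\rho n_0}.$$
The density bound and a union bound prove the claim.

**Step 3: halving.** Assume (5). Let $k_j$ be the number of singular values of $Q^{-1/2}E_j$ that exceed $\theta_j$.

Fix $1\le j\le\ell+1$, and write $\theta=\theta_{j-1}$ and $\Phi=\theta^{-1}Q^{-1/2}E_{j-1}$. Let $\mathcal Y$ be the span of the eigenvectors of $\Phi^\top\Phi$ with eigenvalue at most $1$. It has codimension $k_{j-1}$.

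For a unit vector $w\in\mathcal Y$, Cauchy–Schwarz gives $|y_{j,s}w|^2\le2b_{j,s}$. By (3) and $E_{j-1}E_{j-1}^\top\preceq\Omega$, we also have $a_{j,s}\ge d_{j,s}^2/(\theta^2(n_0+2))$. Together with (5), this yields
$$d_{j,s}\,|y_{j,s}w|\le K'\theta .\tag{6}$$
For $j\le\ell$, equations (2), (3) and (6) give
$$\|Q^{-1/2}[0,E_j]w\|_2\le SK'\theta,\qquad\|Q^{-1/2}[E_j,0]w\|_2\le\theta+SK'\theta .$$
So the block-diagonal matrix formed by two copies of $Q^{-1/2}E_j$ has norm at most $\theta_j$ on $\mathcal Y$. It has exactly $2k_j$ singular values above $\theta_j$. The min–max principle gives $2k_j\le k_{j-1}$.

**Step 4: conclusion.** Take $z=\Omega^{-1}x_{1,1}$. Then
$$z^\top FF^\top z\le z^\top\Omega z=d_{1,1}^2\le z^\top Qz,$$
so $k_0\le S-1<2^\ell$. By Step 3, $k_\ell=0$. For $j=\ell+1$ we may therefore take $w=1$ in (6), and obtain
$$|r_s|\,d_{\ell+1,s}\le\Lambda^{\ell+1}\qquad\text{for all }s.$$

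This event has probability at least $1-\delta$ for each $\eta$, and it shrinks as $\eta$ decreases. So it holds for all $\eta>0$ with probability at least $1-\delta$. If $x^\top(\eta^2I+FF^\top)^{-1}x$ stays bounded as $\eta\to0$, then $x$ is in the column space of $F$, and the limit is the least squared norm of a solution of $Fw=x$. Since $\Lambda\le(2S\rho/\delta)^c$, the lemma follows. ∎

### A.3 Proof of Theorem 3

Put $L=\ell+1$, and note that $D\ge4^L\ge4S^2$. We define $\hat q(h_T)$ for all histories, by induction on $T$. For a fixed $h_T$, use the notation of Section 3.1 with $T$ as the horizon. Thus $c_t=M_t\cdots M_{T-1}\mathbf 1$ and $p(h_t)=v_t\mathbf 1$.

**Local matrices.** We now sum out the distant past and future.

- For $t\le\ell$, the matrix $P_t$ is as before.
- For $t>\ell$, it has rows $\mu_{t-L}M^U_{t-L}\cdots M^U_{t-1}$, for $U\subseteq[t-\ell,t)$.
- The matrix $F_t$ has columns $M_t^U\cdots M^U_{\min(t+\ell,T-1)}\mathbf 1$, for $U\subseteq[t,t+\ell)\cap[0,T)$.

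Set $X_t=P_tM_tF_{t+1}$ and $Y_t=P_tF_t$ for $t<T$, and let $Y_T$ be the scalar $1$.

Apply Lemma 2 as in the proof of Theorem 1, with $r=M_{t+\ell}\mathbf 1$ for the future and $r=\mu_{t-L}^\top$ for the past. The vector $\mu_{t-L}$ depends only on earlier policy entries, on which we condition. There are at most $2H(|\mathcal A||\mathcal O|)^L$ distinct applications. By a union bound, there is a known $\kappa=D^{O(L)}\ge1$ such that, with probability at least $1-\delta/2$, the following hold for all histories.

- **(F)** For each $t$, we have $c_t=F_tf$ for some $f$ with $\|f\|_1\le\kappa\|c_{\min(t+L,T)}\|_\infty$.
- **(P)** For each $t>\ell$ and each $s$, we have $\mu_{t-L}(s)\,e_s^\top M_{t-L}\cdots M_{t-1}=wP_t$ for some $w$ with $\|w\|_1\le\kappa$.

For (F), if $t+\ell\ge T$ then $c_t$ is a column of $F_t$. Otherwise we use the entrywise bound $0\le c_{t+\ell}\le\|c_{t+L}\|_\infty\,r$ and sum over $s$.

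Define
$$\alpha=\frac{\varepsilon}{\kappa SH|\mathcal O|^{2L+2}},\qquad\lambda=\frac{\varepsilon\alpha}{4HS},\qquad\zeta=\frac{\alpha\lambda}{8\kappa}.$$
Because the agent is memoryless, each entry of $X_t$ or $Y_t$, for $t<T$, is the probability of a short segment under one takeover. There are $D^{O(1)}$ such entries over all histories. The design draws each takeover, with its forced actions, with a known probability of at least $1/(H(2|\mathcal A|)^{2\ell+1})$.

By Hoeffding's inequality, $D^{O(1)}\zeta^{-2}=D^{O(L)}\varepsilon^{-6}$ episodes give estimates $\hat X_t,\hat Y_t$ that are entrywise within $\zeta$, with probability at least $1-\delta/2$. Set $\hat Y_T=1$. From now on, assume that both good events hold.

**The estimator.** Put $\hat q(h_0)=1$, which only sets a scale. Write $t^-=\max(t-L,0)$ and $t^+=\min(t+1+L,T)$. For $T\ge1$, maximize the scalar $w_T$ over row vectors $w_0=1,w_1,\dots,w_T$, subject to
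$$\|w_t\hat X_t-w_{t+1}\hat Y_{t+1}\|_\infty+\zeta\big(\|w_t\|_1+\|w_{t+1}\|_1\big)\le\alpha\,\hat q(h_{t^-})\qquad(0\le t<T).\tag{7}$$
Let $\hat q(h_T)$ be the positive part of the optimum, or $0$ if the program is infeasible. This is a linear program with $O(SH)$ variables and constraints.

**Overestimation.** Any feasible point satisfies $\|w_tX_t-w_{t+1}Y_{t+1}\|_\infty\le\alpha\hat q(h_{t^-})$. Put $z_t=w_tP_tc_t$ for $t<T$, and $z_T=w_T$. Then $z_0=p(h_T)$. Writing $c_{t+1}=F_{t+1}f$ as in (F), we get
$$z_t-z_{t+1}=(w_tX_t-w_{t+1}Y_{t+1})f .$$
Summing over $t$ gives
$$\big(\hat q(h_T)-p(h_T)\big)_+\le\alpha\kappa\sum_{t<T}\hat q(h_{t^-})\sum_sc_{t^+}(s).\tag{8}$$

Fix $\pi$. Assume inductively that $\sum_{h_t}\pi(h_t)\hat q(h_t)\le|\mathcal O|$ for all $t<T$, which is true at $t=0$. Multiply (8) by $\pi(h_T)$ and sum over $h_T$, starting from the last step. For each $t$ and $s$:

- the steps after $t^+$ sum to $1$, since they describe a continuation from state $s$;
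- the steps between $t^-$ and $t^+$ contribute at most $|\mathcal O|^{2L+1}$;
- the prefix $h_{t^-}$ contributes at most $|\mathcal O|$.

Therefore
$$\sum_{h_T}\pi(h_T)\big(\hat q(h_T)-p(h_T)\big)_+\le\alpha\kappa HS|\mathcal O|^{2L+2}=\varepsilon .$$
In particular, $\sum_{h_T}\pi(h_T)\hat q(h_T)\le1+\varepsilon\le|\mathcal O|$, which closes the induction. The case $T=H$ is the first inequality of the theorem.

**Underestimation.** Call a state $s$ *rare* at time $t$ if $\mu_t(s)<\lambda$. Call $h_T$ *typical* if, for every $t<T$, the mass of $v_t$ on rare states is at most $\alpha\,p(h_t)/4$. Prefixes of typical histories are typical. We show by induction that $\hat q(h_T)\ge p(h_T)$ for typical histories, by constructing a feasible point with $w_T=p(h_T)$.

For $t<T$ with $t\le\ell$, let $w_t$ select the row $v_t$ of $P_t$. For $\ell<t<T$, delete the rare coordinates of $v_{t-L}$ and apply (P) to the others. Since the matrices $M_j$ are substochastic, this gives $w_t$ with
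$$\|w_t\|_1\le\frac\kappa\lambda\,p(h_{t-L}),\qquad\|w_tP_t-v_t\|_1\le\frac\alpha4\,p(h_{t-L}).$$

The sequence $p(h_t)$ is nonincreasing, and $p(h_{t^-})\le\hat q(h_{t^-})$ by induction. Using also $\hat q(h_0)=1$, both $\|w_t\|_1$ and $\|w_{t+1}\|_1$ are at most $(\kappa/\lambda)\hat q(h_{t^-})$. Since $v_tM_t=v_{t+1}$ and the entries of $F_{t+1}$ lie in $[0,1]$, we also have
$$\|w_tX_t-w_{t+1}Y_{t+1}\|_\infty\le\frac\alpha2\,\hat q(h_{t^-}).$$
The left side of (7) is thus at most $(\alpha/2+4\zeta\kappa/\lambda)\,\hat q(h_{t^-})=\alpha\,\hat q(h_{t^-})$. So the point is feasible, and $\hat q(h_T)\ge p(h_T)$.

Under any standard policy, $v_t/p(h_t)$ is the conditional law of $s_t$ given $h_t$. By Markov's inequality,
$$\sum_\tau\pi(\tau)\big(p(\tau)-\hat q(\tau)\big)_+\le\Pr_\pi(\tau\text{ is not typical})\le\frac4\alpha\sum_{t<H}\Pr_\pi(s_t\text{ is rare})\le\frac{4HS\lambda}{\alpha}\,C_\pi=\varepsilon C_\pi .$$
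This is the second inequality of the theorem. ∎
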